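# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR KERNEL DENSITY ESTIMATORS OF LINEAR PROCESSES WITH RAPIDLY DECAYING COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Hallin and Tran on the joint asymptotic normality of kernel density estimators for one-sided linear processes. Resampling the past innovations yields an exact identity, which compares the characteristic function of the estimator with the one obtained from an independent sample. The proof applies at continuity points of the marginal density when the kernel is integrable and Lipschitz, the i.i.d. innovations have finite variance and a bounded density, the coefficients are $O(r^{-(3+\delta)})$ for some $\delta>0$, and the bandwidth satisfies $b_n\to0$ and $nb_n\to\infty$. The assumptions of Hallin and Tran imply all of these conditions.

*Key words and phrases:* Kernel density estimator, linear process, central limit theorem, coupling, characteristic function.

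## 1. Introduction

Kernel density estimators often have the same limit law for a time series as for an independent sample. Hallin and Tran (1996) established this for a class of linear processes which need not be strongly mixing. The purpose of this paper is to derive their theorem from one identity, one estimate and the usual calculation for independent observations.

We observe $X_1,\ldots,X_n$ from the process

$$X_t=\mu+\sum_{r=0}^{\infty}a_rZ_{t-r},\qquad t\in\mathbb Z,$$

where the $Z_t$ are independent and identically distributed (i.i.d.) with mean zero and finite variance, and the $a_r$ are square summable and not all zero. The marginal density $f$ is estimated, following Rosenblatt (1956) and Parzen (1962), by

$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big),$$

with a kernel $K$ and positive bandwidths $b_n\to0$. For distinct points $x_1,\ldots,x_k$, let $\Sigma$ be the diagonal matrix with entries $f(x_j)\int K^2$. Theorem 3.1 of Hallin and Tran (1996) states that

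$$(nb_n)^{1/2}\big(f_n(x_j)-Ef_n(x_j)\big)_{1\le j\le k}\xrightarrow{d}N(0,\Sigma)\tag{1.1}$$

under three conditions:

- **(H1)** $K$ is a Lipschitz probability density with an integrable radial majorant.
- **(H2)** $|a_r|=O(r^{-(4+\delta)})$ for some $\delta>0$, and the characteristic function of $Z_1$ is absolutely integrable.
- **(H3)** $nb_n^{(13+2\delta)/(3+2\delta)}/\log\log n\to\infty$.

Their proof uses two truncations of the process, Fourier bounds on joint densities, and a division of the sample into large and small blocks.

Several other approaches have since been developed. Wu and Mielniczuk (2002) approximate the estimator by a martingale and apply the martingale central limit theorem. They need only $\sum|a_r|<\infty$ and $nb_n\to\infty$, so they cover slower decay than we do. However, they assume a Lipschitz innovation density, which (H2) does not imply: consider a centered gamma law of shape $3/2$. El Machkouri (2014) and Wang and Woodroofe (2014) treat random fields by $m$-dependent approximation with $m\to\infty$.

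The work closest to ours is that of Bardet *et al.* (2008, Lemma 3 and Proposition 4.2), who simplify an argument of Coulon-Prieur and Doukhan (2000). They prove asymptotic normality at one point for weakly dependent sequences with uniformly bounded bivariate densities. For one-sided linear processes, their conditions on dependence and bandwidth hold when $|a_r|=O(r^{-(7/2+\delta)})$ and $nb_n\to\infty$. Their method replaces the summands by Gaussian variables, at the cost of a Lyapunov term and of the covariances between the exponential of each partial sum and the exponential of the *next* summand. That summand is at lag one from the sum, so more work is needed before the decay of the dependence can be used.

We use a covariance of the same kind, but detach the *first* summand. A single resampling of the past then makes the whole remaining sum independent of that summand, without changing the law of the sum. The resulting identity (2.6) leads directly to the independent case. No truncation, blocking, martingale approximation, Gaussian replacement or bound on joint densities is needed. The only limit theorems used are dominated convergence and Lévy's continuity theorem.

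The ingredients have earlier sources. Resampling the past is a standard coupling; see Dedecker and Prieur (2004), Wu (2005), and Doukhan and Neumann (2008, Section 2). Our error term resembles those of the coupling method in Poisson approximation (Barbour *et al.* (1992)). Differences of characteristic functions of successive partial sums are used for stable limits by Bartkiewicz *et al.* (2011). Bounding each lag in two ways, through a density and through the Lipschitz constant of $K$, is already done by Hallin and Tran. As noted above, the sufficiency of $nb_n\to\infty$ is also known. Our contribution is the short route through (2.6).

Section 2 contains the assumptions and three lemmas. Section 3 proves (1.1), treating polynomial and exponential decay together. Section 4 obtains the limiting covariance matrix from the same estimate.

Limits are taken as $n\to\infty$, and integrals extend over the real line. We write $b$ for $b_n$. The letter $C$ denotes constants which do not depend on $n$ or $t$.

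## 2. Preliminaries

By shifting the index of the innovations, we may assume that $a_0\ne0$. Put

$$A_t=\Big(\sum_{r=t}^\infty a_r^2\Big)^{1/2}.$$

ASSUMPTION 1. The kernel $K$ is integrable and Lipschitz.

ASSUMPTION 2. The variable $Z_1$ has mean zero, finite variance and a bounded density, and $\sum_{t\ge1}A_t^{2/5}<\infty$.

ASSUMPTION 3. In addition to $b_n\to0$, we have $nb_n\to\infty$.

The series in Assumption 2 converges if $|a_r|=O(r^{-(3+\delta)})$ for some $\delta>0$, because then $A_t^{2/5}=O(t^{-1-2\delta/5})$. Under Assumption 1, $K$ is uniformly continuous and integrable, so it vanishes at infinity and is bounded. Assumptions 1 and 2 are in force for the rest of this section.

Let $h$ be a density of $a_0Z_1$ bounded by a constant $M$. We work with the version

$$f(x)=Eh\big(x-(X_0-a_0Z_0)\big)\le M\tag{2.1}$$

of the marginal density.

Let $\{Z_t^*\}$ be an independent copy of $\{Z_t\}$. Replacing the innovations up to time $0$ by their copies, define

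$$X_t^*=\mu+\sum_{r=0}^{t-1}a_rZ_{t-r}+\sum_{r=t}^\infty a_rZ^*_{t-r},\qquad t\ge1.$$

The sequence $(X_t^*)_{t\ge1}$ has the same law as $(X_t)_{t\ge1}$ and is independent of $X_0$. Also,

$$E(X_t-X_t^*)^2=2A_t^2\,EZ_1^2.\tag{2.2}$$

Fix distinct continuity points $x_1,\ldots,x_k$ of $f$ and a vector $c\in\mathbb R^k$. Suppressing the dependence on $n$, set

$$g(y)=(nb)^{-1/2}\sum_{j=1}^kc_jK\Big(\frac{x_j-y}{b}\Big),\qquad S_m=\sum_{t=1}^mg(X_t),\qquad S_m^*=\sum_{t=1}^mg(X_t^*).$$

Then $S_n-ES_n$ is the inner product of $c$ with the vector in (1.1). Assumption 1 gives

$$\sup|g|\le C(nb)^{-1/2},\qquad\int|g|\le C(b/n)^{1/2},\qquad|g(y)-g(z)|\le Cn^{-1/2}b^{-3/2}|y-z|.\tag{2.3}$$

Since $f\le M$, it follows that

$$E|g(X_0)|\le C(b/n)^{1/2},\qquad Eg(X_0)^2\le C/n.\tag{2.4}$$

The effect of the dependence is measured by

$$\Delta_n=\sum_{t=1}^\infty d_{n,t},\qquad d_{n,t}=nE\big[\,|g(X_0)|\,|g(X_t)-g(X_t^*)|\,\big].\tag{2.5}$$

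LEMMA 2.1. *For every $n$,*

$$\big|Ee^{iS_n}-\big(Ee^{ig(X_0)}\big)^n\big|\le\Delta_n.$$

PROOF. Fix $n$ and write $\varphi_m=Ee^{iS_m}$. By stationarity,

$$E\big[(e^{ig(X_0)}-1)e^{iS_m}\big]=\varphi_{m+1}-\varphi_m.$$

Since $S_m^*$ is distributed as $S_m$ and is independent of $X_0$,

$$E\big[(e^{ig(X_0)}-1)e^{iS_m^*}\big]=\varphi_1\varphi_m-\varphi_m.$$

Subtraction gives

$$\varphi_{m+1}-\varphi_1\varphi_m=E\big[(e^{ig(X_0)}-1)(e^{iS_m}-e^{iS_m^*})\big].\tag{2.6}$$

Apply $|e^{iu}-e^{iv}|\le|u-v|$ to both factors. The right side then has modulus at most $E[|g(X_0)|\,|S_m-S_m^*|]\le\Delta_n/n$. As $|\varphi_1|\le1$,

$$|\varphi_{m+1}-\varphi_1^{m+1}|\le|\varphi_m-\varphi_1^m|+\Delta_n/n.$$

Summing over $m=1,\ldots,n-1$ proves the lemma. □

LEMMA 2.2. *We have $\Delta_n\to0$.*

PROOF. For $t\ge1$, write $X_t=a_0Z_t+Y_t$ and $X_t^*=a_0Z_t+Y_t^*$. The variable $a_0Z_t$ is independent of $(X_0,Y_t,Y_t^*)$ and has density at most $M$. Given this triple, $|g(X_t)|$ and $|g(X_t^*)|$ therefore each have conditional mean at most $M\int|g|$. By (2.3) and (2.4),

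$$d_{n,t}\le2nM\,E|g(X_0)|\int|g|\le Cb.\tag{2.7}$$

On the other hand, the Cauchy–Schwarz inequality and (2.2)–(2.4) give

$$d_{n,t}\le n\cdot Cn^{-1/2}\cdot n^{-1/2}b^{-3/2}A_t=Cb^{-3/2}A_t.\tag{2.8}$$

By (2.7), $d_{n,t}\to0$ for each $t$. By (2.7) and (2.8) together,

$$d_{n,t}\le Cb^{3/5}\big(b^{-3/2}A_t\big)^{2/5}=CA_t^{2/5},$$

which is summable by Assumption 2. Dominated convergence completes the proof. □

The last lemma involves only the marginal law. It is the usual variance calculation of the independent case (cf. Parzen (1962)).

LEMMA 2.3. *We have $n\operatorname{Var}g(X_0)\to c^\top\Sigma c$.*

PROOF. By (2.4), $n(Eg(X_0))^2\le Cb\to0$. A change of variable gives

$$nEg(X_0)^2=\sum_{j,l=1}^kc_jc_l\int K(z)\,K\Big(z+\frac{x_l-x_j}{b}\Big)f(x_j-bz)\,dz.$$

Each integrand is bounded in absolute value by $C|K(z)|$. It tends to $K(z)^2f(x_j)$ if $l=j$. It tends to zero if $l\ne j$, because $K$ vanishes at infinity. The lemma follows by dominated convergence. □

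## 3. Asymptotic normality

THEOREM 3.1. *Let Assumptions* 1–3 *hold, and let $x_1,\ldots,x_k$ be distinct continuity points of $f$. Then*

$$(nb_n)^{1/2}\big(f_n(x_j)-Ef_n(x_j)\big)_{1\le j\le k}\xrightarrow{d}N(0,\Sigma),$$

*where $\Sigma$ is diagonal and $\Sigma_{jj}=f(x_j)\int K^2$.*

PROOF. Put $\eta=g(X_0)-Eg(X_0)$. Multiplying the difference in Lemma 2.1 by $e^{-iES_n}$ and using Lemma 2.2, we get

$$\big|Ee^{i(S_n-ES_n)}-(Ee^{i\eta})^n\big|\le\Delta_n\to0.$$

By (2.3), (2.4) and Assumption 3, $E|\eta|^3\le C(nb)^{-1/2}E\eta^2=o(1/n)$. Hence, by Lemma 2.3,

$$Ee^{i\eta}=1-\tfrac12E\eta^2+O(E|\eta|^3)=1-\frac{c^\top\Sigma c}{2n}+o(1/n).$$

Therefore $Ee^{i(S_n-ES_n)}\to\exp(-c^\top\Sigma c/2)$. The left side is the characteristic function, at $c$, of the vector in the theorem. Since $c$ is arbitrary, Lévy's continuity theorem applies. □

COROLLARY 3.1 (Hallin and Tran (1996), Theorem 3.1). *Under* (H1)–(H3), *the convergence* (1.1) *holds for all distinct real $x_1,\ldots,x_k$.*

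PROOF. Condition (H1) contains Assumption 1. Under (H2), Fourier inversion provides a bounded continuous density $h$. Thus Assumption 2 holds, and $f$ is continuous everywhere by (2.1) and dominated convergence. Finally, (H3) implies $nb_n\to\infty$, because $b_n\to0$ and the exponent of $b_n$ exceeds one. □

*Remark* 3.1. Theorem 4.1 of Hallin and Tran (1996) replaces the polynomial decay in (H2) by exponential decay, and (H3) by $nb_n/((\log n)^2\log\log n)\to\infty$. It follows from Theorem 3.1 in the same way.

*Remark* 3.2. Theorem 3.1 also holds for an integrable kernel of bounded variation, such as the rectangular one. In that case the condition on the coefficients can be relaxed to $\sum A_t^{2/3}<\infty$, which holds if $|a_r|=O(r^{-(2+\delta)})$ for some $\delta>0$.

Indeed, such a kernel is bounded and vanishes at infinity, so only (2.8) needs a substitute. The total variation of $g$ is at most $C(nb)^{-1/2}$. Given $(X_0,Y_t,Y_t^*)$, the conditional mean of $|g(X_t)-g(X_t^*)|$ is therefore at most

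$$M\int|g(z+Y_t)-g(z+Y_t^*)|\,dz\le C(nb)^{-1/2}|X_t-X_t^*|.$$

The Cauchy–Schwarz inequality now yields $d_{n,t}\le Cb^{-1/2}A_t$. With (2.7), this gives the summable bound $d_{n,t}\le Cb^{1/3}(b^{-1/2}A_t)^{2/3}=CA_t^{2/3}$.

Centering at $f$ requires only the standard bound on the bias.

THEOREM 3.2. *In addition to Assumptions* 1–3, *suppose that $f$ is Lipschitz, $\int K=1$, $\int|zK(z)|\,dz<\infty$ and $nb_n^3\to0$. Then, for all distinct $x_1,\ldots,x_k$,*

$$(nb_n)^{1/2}\big(f_n(x_j)-f(x_j)\big)_{1\le j\le k}\xrightarrow{d}N(0,\Sigma).$$

PROOF. For every $x$,

$$(nb)^{1/2}|Ef_n(x)-f(x)|\le(nb)^{1/2}\int|K(z)|\,|f(x-bz)-f(x)|\,dz\le C(nb^3)^{1/2}\to0.$$

Now apply Theorem 3.1. □

*Remark* 3.3. Assumption 5 of Hallin and Tran (1996) is printed as $nb_n^3\to\infty$. The condition used in the proof of their Theorem 3.2 is $nb_n^3\to0$, as here.

## 4. Limiting covariance

The quantity $\Delta_n$ also controls the second moments. Assumption 3 is not needed for this.

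THEOREM 4.1. *Let Assumptions* 1 *and* 2 *hold, let $b_n\to0$, and let $x_1,\ldots,x_k$ be distinct continuity points of $f$. If $\Sigma_n$ denotes the covariance matrix of $(f_n(x_j))_{1\le j\le k}$, then $nb_n\Sigma_n\to\Sigma$.*

PROOF. For $t\ge1$, the variable $X_t^*$ is distributed as $X_t$ and is independent of $X_0$. Hence

$$\operatorname{Cov}\{g(X_0),g(X_t)\}=E\big[g(X_0)\big(g(X_t)-g(X_t^*)\big)\big].$$

By stationarity and (2.5), $|\operatorname{Var}S_n-n\operatorname{Var}g(X_0)|\le2\Delta_n$. Lemmas 2.2 and 2.3 then give

$$nb_n\,c^\top\Sigma_nc=\operatorname{Var}S_n\to c^\top\Sigma c$$

for every $c\in\mathbb R^k$. The matrices are symmetric, so the theorem follows by polarization. □
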